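# When Is Induction Cheaper Than Deduction? A Sharp Threshold for Mutual Information Estimation in Maximum-Entropy Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the mutual information of a maximum-entropy copula be estimated from fewer observations than it takes to learn the copula? We answer this question for $d$-dimensional maximum-entropy copulas under Spearman rank correlation constraints, with unknown marginals. The answer depends on the *width* $\lambda$, the largest absolute row sum of the matrix of Lagrange multipliers. For every $\lambda>0$, learning the copula requires at least order $d^2$ observations. For $\lambda<1$, we construct a rank-based estimator of the mutual information between any two groups of coordinates whose mean squared error is $d/n$ up to logarithmic factors, which is optimal. For every $\lambda>1$, we prove that all estimators need $d^{2-o(1)}$ observations, even when the marginals are known. The sample complexity therefore jumps from $d^{1+o(1)}$ to $d^{2+o(1)}$ at width exactly $1$.

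## 1 Introduction

Mutual information is a single number, so one may hope to measure it long before the data determine the distribution. Kom Samo (2021) built the estimator MIND on this hope. It measures a few rank statistics, typically Spearman correlations, and reports the entropies of the least informative copulas that match them. He called this approach *inductive*, as opposed to *deductive* methods that first characterize the distribution. The evidence for its data-efficiency was an $O(1/n)$ mean squared error (MSE) in fixed dimension, together with experiments. Whether induction saves data as the dimension grows was left unresolved.

Earlier theory does not settle the matter. Rank-based nonparametric estimators (Pál et al., 2010) suffer from the curse of dimensionality. Distribution-free lower confidence bounds cannot exceed $O(\log n)$ (McAllester and Stratos, 2020). On a finite alphabet, estimating entropy is cheaper than learning by only a logarithmic factor (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). The entropy of a fitted maximum-entropy model with $q$ constraints has asymptotic bias $-q/(2n)$ (Macke et al., 2011), and here $q\asymp d^2$.

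For Gaussian vectors, order $d$ observations suffice (Cai et al., 2015), but the proof uses the exact law of a log-determinant. For Gaussian copulas, Singh and Póczos (2017) proved an MSE bound of order $d^2/n$. For high-temperature ferromagnetic Ising models, independence can be tested with nearly linear sample size (Daskalakis et al., 2019), which concerns only the case of zero information. A maximum-entropy copula has no closed-form entropy, and its multivariate marginals generally leave the family.

We determine the sample complexity exponent for the Spearman family at every width other than $1$. Below width $1$, induction saves a factor of about $d$. Above it, in the worst case, no estimator saves any power of $d$.

Several of our tools are borrowed. The upper bound uses score matching (Hyvärinen, 2007), polynomial interpolation from a zero-free region (Barvinok, 2016), and an induction modeled on Barvinok and Barvinok (2021). It also evaluates multilinear forms at independent estimates, as in Koltchinskii and Li (2023). The lower bound uses moment matching, as in Wu and Yang (2016). It uses phase gadgets of the kind introduced for computational hardness by Sly (2010) and built from cliques by Galanis et al. (2024). Our lower bound is statistical and holds regardless of computing power.

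Section 2 collects background on maximum-entropy copulas. Section 3 states the threshold, Section 4 constructs the estimator, and Section 5 draws two consequences. Proofs are in the Appendix.

## 2 Background

We observe $n$ i.i.d. copies of a vector in $\mathbb R^d$ with unknown continuous marginals. Let $u$ be its image under the coordinatewise probability integral transform, and put
$$x=\sqrt{12}\,(u-\tfrac12)\in\mathbb I^d,\qquad \mathbb I=[-\sqrt3,\sqrt3].$$
Then $E[xx^T]$ is the Spearman matrix. Integrals and densities on $\mathbb I^d$ refer to the uniform probability measure, and we identify measures with their densities. A *copula* is a density with uniform one-dimensional marginals.

For a density $p$, a set $S\subset[d]$ and disjoint $A,B\subset[d]$, write
$$h_S=-E\log p_S(x_S),\qquad I(A;B)=h_A+h_B-h_{A\cup B}.$$
For a copula, $h_S$ is the copula entropy of the coordinates in $S$, and $I(A;B)$ is the mutual information between the two groups of observed coordinates. For finite measures we use $KL(g\|f)=\int(g\log(g/f)-g+f)$.

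**Theorem 2.1** (Borwein et al., 1994; Sei and Yano, 2024, Theorem 1). *If $\log f$ is bounded on $\mathbb I^d$, exactly one copula has the form $P=f\exp\sum_i\psi_i(x_i)$.*

The marginal equations show that the $\psi_i$ are bounded. Every copula $Q$ therefore satisfies the identity of Csiszár (1975),
$$KL(Q\|f)=KL(Q\|P)+KL(P\|f).\tag{1}$$

**Definition 2.1.** For a symmetric matrix $J$ with zero diagonal, $P_J$ is the copula
$$P_J(x)=\exp\Big(\tfrac12x^TJx+\sum_i\psi_i(x_i)\Big).$$
Its **width** is $\|J\|=\max_i\sum_j|J_{ij}|$. We write $\mathcal M_d(\lambda)=\{P_J:\|J\|\le\lambda\}$.

By (1), $P_J$ has the largest entropy among copulas with its Spearman matrix. It is thus the solution of the problem (MIND) of Kom Samo (2021) under Spearman constraints. The bivariate case goes back to Meeuwissen and Bedford (1997). No sparsity is assumed: all entries of $J$ off the diagonal may be nonzero.

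**Proposition 2.1.** *If $\|J\|\le\lambda$, each $\psi_i$ is even and concave, with $|\psi_i'|\le\sqrt3\lambda$. Moreover, $\psi_i'$ extends holomorphically to the strip $|\mathrm{Im}\,t|<1/(2\lambda)$, where it is bounded by $2\sqrt3\lambda$.*

The next proposition specializes results of Wu (2006) on Dobrushin's condition. Here $|J|$ is the entrywise absolute value.

**Proposition 2.2.** *Let $p\propto\exp(\frac12x^TJx+\sum_i\psi_i(x_i))$ with arbitrary bounded $\psi_i$. Suppose that every density on $\mathbb I$ proportional to $e^{\psi_i(t)+zt}$, $z\in\mathbb R$, has variance at most $\sigma^2$, and that $\sigma^2\|J\|<1$. Then*
$$\mathrm{Var}f\le\frac1{1-\sigma^2\|J\|}\sum_iE\,\mathrm{Var}(f\mid x_{-i}),\tag{2}$$
$$|\mathrm{Cov}(x_i,x_j)|\le\sigma^2\big[(\mathrm{Id}-\sigma^2|J|)^{-1}\big]_{ij}.\tag{3}$$
*If the $\psi_i$ are concave, one may take $\sigma^2=1$.*

See Appendix A.1 for both proofs. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\lambda$ and other fixed parameters, but never on $d$ or $n$.

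## 3 The Sample Complexity of Inductive Estimation

### 3.1 Motivation and Roadmap

When $n\ll d^2$, an unbiased estimate of $J$ has errors of order $n^{-1/2}$ in its entries. The error then has width $d/\sqrt n\gg1$, so smoothness of the entropy in the width norm seems useless.

However, the variance of a multilinear form in independent errors depends only on their covariance. We may therefore compare the true errors with errors supported on matchings, which have the same covariance and width only $\sqrt{d/n}$. This gives a nearly linear sample size if we have two ingredients: a nearly unbiased estimate of the parameters with small covariance, and a low-degree polynomial approximation of the entropy. We obtain both for all $\lambda<1$.

For $\lambda>1$, a block of weakly coupled coordinates can behave like a single bit. We wire such bits into a code with nearly $d^2$ codewords, and use the remaining multipliers to give each codeword its own weight. This does not directly reduce to the finite-alphabet problem, for two reasons. Fluctuations inside the blocks leak the logarithms of the weights, and the marginals must remain exactly uniform. We handle the leak by matching mixed moments of the weights and their logarithms. We handle the marginals through the symmetry group of the code.

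### 3.2 The Threshold

**Theorem 3.1** (Below the threshold). *Let $0<\lambda<1$ and $d\ge2$.*

*(i) If $n\ge Cd\log^Cn$ and $n\ge3$, then for every $S\subset[d]$ there is an estimator $\hat h_S$, depending on the data only through ranks, such that*
$$\sup_{\mathcal M_d(\lambda)}E(\hat h_S-h_S)^2\le\frac{Cd\log^Cn}{n}.$$
*The same bound consequently holds for every $I(A;B)$.*

*(ii) There are $A,B$ such that, for every $n$, every estimator of $I(A;B)$ errs by at least $c\sqrt{d/n}$ with probability at least $2/5$ under some copula in $\mathcal M_d(\lambda)$.*

**Theorem 3.2** (Above the threshold). *Fix $\lambda>1$, $\zeta\in(0,1)$ and $\varepsilon>0$. There are disjoint $A,B\subset[d]$ with the following property as $d\to\infty$. Every estimator of $I(A;B)$ from $n\le d^{2-\zeta}$ observations errs by more than $\varepsilon$ with probability at least $\frac12-o(1)$ under some copula in $\mathcal M_d(\lambda)$. This holds even when the marginals are known, and it also holds for the copula entropy $h_{[d]}$.*

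The proofs are in Appendices A.5 and A.6. The following benchmarks use standard methods (compare Devroye et al., 2020) and are proved in Appendix A.7.

**Proposition 3.1.** *Fix $\lambda,\varepsilon>0$ and let $d$ be large. Uniformly over $\mathcal M_d(\lambda)$, with success probability $2/3$:*

*(i) learning the copula to Hellinger distance $c$ requires at least $cd^2$ observations;*

*(ii) the ranks of $Cd^2\log d$ observations suffice to estimate any $I(A;B)$ to within $\varepsilon$.*

Let $n^*(d,\lambda,\varepsilon)$ be the least $n$ for which each $I(A;B)$ can be estimated to within $\varepsilon$ with probability $2/3$, uniformly over $\mathcal M_d(\lambda)$ and over all continuous marginals. Together, these statements give our main result.

**Corollary 3.1.** *For every fixed $\varepsilon>0$,*
$$\lim_{d\to\infty}\frac{\log n^*(d,\lambda,\varepsilon)}{\log d}=\begin{cases}1,&0<\lambda<1,\\2,&\lambda>1.\end{cases}$$

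## 4 Estimation

In this section $\lambda<1$. We work with parameters $\theta=(J,\psi)$, where the $\psi_i$ are even $C^1$ functions taken modulo constants. Put
$$H_\theta=\tfrac12x^TJx+\sum_i\psi_i(x_i),\qquad p_\theta\propto e^{H_\theta},\qquad\|\theta\|=\|J\|+\max_i\sup|\psi_i'|.$$
The density $p_\theta$ need not be a copula. The true parameter is $\theta_0$.

Let $K=\lceil C_0\log n\rceil$ with $C_0$ large, and let $\omega(t)=(3-t^2)/2$. For even $a$ with $2\le a\le K$, let $\varphi_a$ be the Legendre polynomial on $\mathbb I$, scaled so that $\int\omega\varphi_a'\varphi_b'=\delta_{ab}$. These polynomials and their first two derivatives are bounded by $K^C$. Let $\Theta_K$ be the space of real parameters with $\psi_i=\sum_ac_{ia}\varphi_a$. We write $|\cdot|$ for the Euclidean norm of the coordinates $(J_{ij})_{i<j}$, $(c_{ia})$.

### 4.1 Nearly Unbiased Parameters from Ranks

Let $N=K^4$, and let $\mathcal B_N$ be the Bernstein operator on $[0,1]$. It preserves the polynomials of degree at most $K$. On this space, Markov's inequality for polynomials gives
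$$\|\mathcal B_Nf-f\|_\infty\le\|f''\|_\infty/(8N)\le\tfrac12\|f\|_\infty.$$
So $\mathcal B_N$ has an inverse there, of norm at most $2$.

Take one *central* observation and $N$ *reference* observations. Let $r_j$ be the fraction of the references that lie below the central observation in coordinate $j$. Given the central observation, $(\mathcal B_N^{-1}f)(r_j)$ has mean $f(u_j)$. Every polynomial in $x_j$ of degree at most $K$ thus has a conditionally unbiased *proxy*, bounded by twice its supremum.

A *group* consists of one central observation and three disjoint reference sets. Superscripts $(1),(2),(3)$ denote proxies computed from these sets. Define
$$F_i=\big((x_j)_{j\ne i},\ (\varphi_a'(x_i))_a\big),\qquad \hat G_i=\omega(x_i)^{(1)}F_i^{(2)}F_i^{(3)T},$$
$$\hat b_i=\big((x_i^{(1)}x_j^{(2)})_{j\neq i},\ (-(\omega\varphi_a')'(x_i)^{(1)})_a\big).$$
Start from $\vartheta_i=0$. With each of $m$ fresh groups, update all rows by
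$$\vartheta_i\leftarrow\vartheta_i-\eta(\hat G_i\vartheta_i-\hat b_i),\qquad\eta=C_1K/m,$$
where $C_1$ is a large constant. The final $\vartheta_i$ estimates $((J_{ij})_j,(c_{ia})_a)$. Averaging the two estimates of each $J_{ij}$ gives $\hat\theta\in\Theta_K$.

**Lemma 4.1.** *If $K^Cd\le m\le n$, then $\|E\hat\theta-\theta_0\|\le n^{-10}$ and $\mathrm{Cov}(\hat\theta)\preceq(K^C/m)\,\mathrm{Id}$.*

### 4.2 Entropy Is Nearly a Polynomial

Let $\mathcal D$ be the set of real parameters with $\|J\|\le\lambda$ and with $\psi_i$ concave, $|\psi_i'|\le2$. It is convex and contains $0$ and $\theta_0$.

**Lemma 4.2.** *There is $r=r(\lambda)\in(0,1)$ such that $\int e^{H_\theta}\ne0$ on the complex $r$-neighborhood $\mathcal U$ of $\mathcal D$ in the norm $\|\cdot\|$. For every $S$ and $x_S\in\mathbb I^S$, the function $\theta\mapsto\log p_{\theta,S}(x_S)$ extends holomorphically to $\mathcal U$, with modulus at most $C|S|$.*

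Let $\mathcal N$ be the set of real parameters within $r/4$ of $\mathcal D$. Proposition 2.2 applies on $\mathcal N$ with $\sigma^2=e^{Cr}$. We decrease $r$ so that $\sigma^2(\lambda+r)<1$.

**Lemma 4.3.** *For $n\ge d$ and each $S$, there is a real polynomial $\Pi_S$ on $\Theta_K$, of degree at most $L=\lceil C\log^2n\rceil$, with $|\Pi_S-h_S|\le n^{-10}$ on $\mathcal N\cap\Theta_K$.*

See Appendices A.2–A.4 for the proofs of these three lemmas.

### 4.3 The Estimator

Write $\Pi_S(\theta)=\sum_{k\le L}\Pi_{S,k}(\theta,\dots,\theta)$ with symmetric $k$-linear forms $\Pi_{S,k}$. Split the sample into $L$ batches of $m=\lfloor n/(L(3N+1))\rfloor$ groups, and compute independent estimates $\hat\theta_1,\dots,\hat\theta_L$. The estimator of Theorem 3.1 is
$$\hat h_S=\sum_{k=0}^L\binom Lk^{-1}\sum_{l_1<\dots<l_k}\Pi_{S,k}(\hat\theta_{l_1},\dots,\hat\theta_{l_k}).\tag{4}$$

### 4.4 Properties

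**Marginal invariance.** The estimator uses only comparisons between observations within a coordinate.

**Arbitrary groups.** The law of $x_S$ need not be a maximum-entropy copula. The target is its true entropy, so $\hat h_A+\hat h_B-\hat h_{A\cup B}$ estimates the true mutual information.

**Cost.** The estimator uses the bound $\lambda$, and $\Pi_S$ may have quasi-polynomially many coefficients. We make no claim of computational efficiency.

## 5 Applications

### 5.1 Mutual Information Nearly as Large as $n$ Can Be Measured

The class $\mathcal M_d(\lambda)$ contains copulas made of $\lfloor d/2\rfloor$ independent coupled pairs, for which $I(A;B)\asymp d$. For $\lambda<1$, Theorem 3.1 and Chebyshev's inequality give confidence intervals of fixed length, valid over the whole class, from $d\log^Cd$ observations. One can therefore certify mutual information of order $n/\log^Cn$. Without a model, the limit is $O(\log n)$ (McAllester and Stratos, 2020). The same guarantee covers conditional mutual information, which is a signed sum of four entropies.

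### 5.2 The Constant in an $O(1/n)$ Rate

For $P_J$, the entropy $h_{[d]}$ is the optimal value of the population maximum-entropy problem. Suppose that an estimator of this value has MSE at most $a(d)/n$ on $\mathcal M_d(\lambda)$ for all $n$. If $\lambda>1$, Theorem 3.2 forces $a(d)\ge d^{2-o(1)}$. No bias correction of MIND avoids this, although the model is correctly specified.

## 6 Conclusion

For Spearman maximum-entropy copulas of width below $1$, mutual information can be estimated from roughly the square root of the number of observations needed for learning. At every width above $1$, this saving disappears in the worst case. The critical width $\lambda=1$, the logarithmic factors, polynomial-time estimation and constraints of higher order remain open.

## A Proofs

### A.1 Proof of Propositions 2.1 and 2.2

Uniformity of the $i$-th marginal reads $e^{-\psi_i(t)}=\int e^{tz}\nu(dz)$, for a positive measure $\nu$ on $[-\sqrt3\lambda,\sqrt3\lambda]$. This gives concavity and the bound on $\psi_i'$. In the stated strip $|\mathrm{Im}(tz)|<\pi/3$, so the real part of the integral is at least $\frac12\int|e^{tz}|\,d\nu$. This gives the extension and its bound. Evenness follows from uniqueness in Theorem 2.1.

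For Proposition 2.2, recall that the entry $(i,j)$ of the Dobrushin matrix $\mathsf C$ is the Lipschitz constant, in $x_j$ and for the distance $W_1$, of the conditional law of $x_i$. Suppose that $\mathsf C$ has spectral radius $\varrho<1$. We use two results stated in Wu (2006).

- Theorem 2.1 there gives $(1-\varrho)\mathrm{Var}f\le\sum_iE\,\mathrm{Var}(f\mid x_{-i})$. It holds for any Polish metric, and for the discrete metric.
- Lemma 4.1 there, the Dobrushin–Föllmer estimate, implies the following. Changing only the $j$-th conditional law, by at most $b$ in $W_1$, changes $Ex_i$ by at most $b[(\mathrm{Id}-\mathsf C)^{-1}]_{ij}$.

Exponential tilts are stochastically ordered, so the $W_1$ distance between two of them is the difference of their means. Hence $\mathsf C\le\sigma^2|J|$ entrywise, which gives (2). An infinitesimal tilt by $x_j$ gives (3).

Finally, let $f$ be a positive log-concave density on $\mathbb I$, and let $g\propto e^{zt}$ have the same mean. The set $\{f\ge g\}$ is an interval with endpoints $a,b$, so $\int(f-g)(t-a)(t-b)\le0$. The variance of $f$ is thus at most that of $g$. The latter is $\Lambda_0''(z)$, where
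$$\Lambda_0(z)=\log\frac{\sinh\sqrt3z}{\sqrt3z}=\sum_{k\ge1}\log\Big(1+\frac{3z^2}{\pi^2k^2}\Big).\tag{5}$$
Termwise differentiation gives $\Lambda_0''\le\sum_k6/(\pi k)^2=1$. ∎

### A.2 Proof of Lemma 4.1

The three reference sets are independent given the central observation. Hence
$$G_i:=E\hat G_i=E[\omega(x_i)F_iF_i^T],\qquad b_i:=E\hat b_i=E[\omega(x_i)F_i\,\partial_i\log P_J].$$
The last equality is integration by parts, since $\omega$ vanishes at the endpoints. Write $G,\hat G$ for the block-diagonal matrices and $b,\hat b$ for the stacked vectors.

**Conditioning.** We claim that $c\,\mathrm{Id}\preceq G\preceq C\,\mathrm{Id}$. The upper bound follows from (2) and the normalization of the $\varphi_a$.

For the lower bound, fix $i$ and put $Y=(t,\gamma)\cdot F_i$. The functions $s_j=-x_j+\omega(x_j)\partial_j\log P_J$ are bounded and satisfy $E[s_jf]=-E[\omega(x_j)\partial_jf]$. In particular $|E s_js_k|\le C|J_{jk}|$ for $j\ne k$. So $W=\sum_{j\ne i}t_js_j$ has $EW^2\le C|t|^2$. One-site conditional densities are bounded below, which gives
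$$-E[W\omega(x_i)Y]=\sum_{j\ne i}t_j^2E[\omega(x_i)\omega(x_j)]\ge c|t|^2.$$
By Cauchy–Schwarz, $E[\omega(x_i)Y^2]\ge c|t|^2$. Also $|\gamma|^2\le2E[\omega(x_i)Y^2]+C|t|^2$. This proves the claim.

**Approximation.** By Proposition 2.1 and Bernstein's approximation theorem for analytic functions, some $\theta^*\in\Theta_K$ has the true $J$ and satisfies $\|\theta^*-\theta_0\|\le Ce^{-cK}$. Let $\vartheta^*$ be its vector of rows, and put $\vartheta^\circ=G^{-1}b$. Since $\vartheta_i^*\cdot F_i=\partial_i\log P_J+O(e^{-cK})$, we have $|\vartheta^\circ-\vartheta^*|\le K^Cde^{-cK}$.

**Noise.** We claim that, for every $\tau=(\tau_i)_i$,
$$E|\hat G^T\tau|^2\le K^Cd|\tau|^2,\qquad\mathrm{Var}\langle\tau,\hat G\vartheta^\circ-\hat b\rangle\le K^C|\tau|^2.\tag{6}$$
Inequality (2) applies to all $(3N+1)d$ entries of a group jointly. Changing one entry in coordinate $j$ affects only proxies of functions of $x_j$. Since $x^{(2)}$ is centered, (2) gives $E(\tau_i\cdot F_i^{(2)})^2\le K^C|\tau_i|^2$. As $|F_i^{(3)}|^2\le K^Cd$, the first bound follows.

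By the first bound, it suffices to prove the second with $\vartheta^*$ in place of $\vartheta^\circ$. Write $\tau_i=(T_i,\gamma_i)$, where $T$ is a matrix with zero diagonal, and put $y=x^{(2)}$. Then
$$\langle\tau,\hat G\vartheta^*-\hat b\rangle=X^TTy+\sum_i\gamma_i\cdot U_i,\qquad X_i=\omega(x_i)^{(1)}\vartheta_i^*\cdot F_i^{(3)}-x_i^{(1)},$$
where $U_i$ consists of the Legendre coordinates of $\hat G_i\vartheta_i^*-\hat b_i$.

Both $X_i$ and $U_i$ are bounded by $K^C$. They change by at most $K^C(\delta_{ij}+|J_{ij}|)$ when an entry in coordinate $j$ changes. By symmetry $EX_i=0$, so (2) gives $E|T^TX|^2+E|Ty|^2\le K^C|\tau|^2$. The displayed expression changes by at most
$$K^C\Big(|(T^TX)_j|+|T_{\cdot j}|+\sum_i(\delta_{ij}+|J_{ij}|)\big(|(Ty)_i|+|\gamma_i|\big)\Big).$$
The matrix $\mathrm{Id}+|J|$ has operator norm at most $2$. Squaring, summing and applying (2) again proves (6).

**Iteration.** Let $e_l=\vartheta-\vartheta^\circ$ after $l$ steps. Then
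$$e_{l+1}=(\mathrm{Id}-\eta G)e_l-\eta(\hat G-G)e_l-\eta(\hat G\vartheta^\circ-\hat b).$$
The last two terms are centered given $e_l$, so $|Ee_m|\le C\sqrt d\,e^{-c\eta m}$. Put $v_l=\sup_{|\tau|=1}E\langle\tau,e_l\rangle^2$. By independence and (6), $E\langle\tau,(\hat G-G)e_l\rangle^2\le K^Cd\,v_l$ for unit $\tau$. Therefore
$$v_{l+1}\le\big((1-c\eta)^2+\eta^2K^Cd\big)v_l+\eta^2K^C\le(1-c\eta)v_l+\eta^2K^C,$$
where the last step uses the lower bound on $m$. Hence $v_m\le K^C/m$. Symmetrization preserves both bounds, and $\|\theta\|\le K^C\sqrt d\,|\theta|$ on $\Theta_K$. Taking $C_0$ and $C_1$ large finishes the proof. ∎

### A.3 Proof of Lemma 4.2

Fix $\theta\in\mathcal D$ and a complex $\tilde\theta$ with $\|\tilde\theta-\theta\|<r$. Choose a set $U$ of free coordinates, and pin the others at arbitrary values in $\mathbb I$. Let $Z^U=\int e^{H_\theta}dx_U$, and let $m_j^U$ be the conditional mean of $x_j$. Tildes denote the same quantities for $\tilde\theta$.

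Put $\Gamma^U=(\mathrm{Id}-|J|_{U\times U})^{-1}$ and $a^U=\Gamma^U\mathbf 1$. The entries of $a^U$ lie in $[1,(1-\lambda)^{-1}]$. Block inversion gives
$$a_i^U=\Gamma_{ii}^U(1+\Sigma),\qquad\Sigma:=\sum_{j\in U\setminus i}|J_{ij}|\,a_j^{U\setminus i}.\tag{7}$$
For a small constant $\epsilon\ge r$, we prove by induction on $|U|$ that, for all pinnings,
$$\tilde Z^U\neq0,\qquad|\tilde m_j^U-m_j^U|\le\epsilon a_j^U\quad(j\in U).$$

The empty case is trivial. For $i\in U$, let $g(t)$ be a continuous logarithm of $\tilde Z^{U\setminus i}/Z^{U\setminus i}$ with $x_i$ pinned at $t$. Differentiating in $t$ and using the induction hypothesis gives
$$|g'|\le Cr+\epsilon\Sigma\le C\epsilon.$$
Let $E$ refer to the real conditional law with free set $U$. Then $\tilde Z^U/Z^U=Ee^{g(x_i)}$ and $e^{g(t)}/Ee^g=1+O(\epsilon)$. In particular $\tilde Z^U\ne0$.

For any complex Lipschitz $f$, we have $|\mathrm{Cov}(x_i,f(x_i))|\le\mathrm{Lip}(f)\mathrm{Var}(x_i)$. Pinning preserves concavity of the potentials, so (3) gives $\mathrm{Var}(x_i)\le\Gamma_{ii}^U$. Thus
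$$|\tilde m_i^U-m_i^U|=\frac{|\mathrm{Cov}(x_i,e^{g})|}{|Ee^g|}\le(1+C\epsilon)\,\Gamma^U_{ii}\,(Cr+\epsilon\Sigma).$$
Choose $\epsilon$ small, and then $r/\epsilon$ small. By (7), the right side is at most $\epsilon a_i^U$. This closes the induction.

The conditional density of $x_i$ under $\tilde\theta$, given the pinned coordinates, is the real one multiplied by $e^g/Ee^g$. The real one lies in $[1/C,C]$, because its logarithmic derivative is bounded. The complex one therefore stays in a fixed compact subset of the right half-plane. Its principal logarithm is holomorphic and bounded on $\mathcal U$. The chain rule over the coordinates of $S$ completes the proof. ∎

### A.4 Proof of Lemma 4.3

Let $\Omega=\{t\in\mathbb C:\mathrm{dist}(t,[0,1])<r/8\}$. If $\theta\in\mathcal N$ and $t\in\Omega$, then $t\theta\in\mathcal U$. Let $\gamma$ map the unit disc conformally onto $\Omega$, with $\gamma(0)=0$ and $\gamma'(0)>0$. By symmetry $\gamma$ has real coefficients, and $\gamma(\varrho)=1$ for some $\varrho\in(0,1)$.

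For $f$ holomorphic on $\Omega$, let $\mathcal S_Lf$ be the degree-$L$ Taylor polynomial of $f\circ\gamma$, evaluated at $\varrho$. Cauchy's estimates give
$$|\mathcal S_Lf-f(1)|\le C\varrho^L\sup_\Omega|f|,\qquad\mathcal S_Lf=\sum_{k\le L}c_{k,L}\frac{f^{(k)}(0)}{k!},\tag{8}$$
with real coefficients $|c_{k,L}|\le C2^k$ that do not depend on $f$.

We apply (8) twice. First define
$$\Phi(\theta,x)=\mathcal S_{L_1}\big[t\mapsto\log p_{t\theta,S}(x_S)\big],\qquad L_1=\lceil C\log n\rceil.$$
The second formula in (8) defines $\Phi$ for all $\theta$, as a polynomial in $\theta$. By Lemma 4.2, it is within $n^{-11}$ of $\log p_{\theta,S}(x_S)$ when $\theta\in\mathcal N$.

The $k$-th derivative at $t=0$ is a difference of two $k$-th cumulants of $H_\theta$ under the uniform law, one conditional on $x_S$ and one unconditional. For $\theta\in\mathcal U$, with $\psi_i(0)=0$, the function $H_\theta$ is a sum of at most $d^2$ bounded terms, each involving at most two coordinates. A joint cumulant of $k$ such terms is bounded by $(Ck)^k$ and depends on at most $2k$ coordinates. So $\Phi(\theta,\cdot)$ is a sum of functions of at most $2L_1$ coordinates, whose suprema add up to at most $\exp(C\log^2n)$.

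By Lemma 4.2, marginals of $p_\theta$ on at most $2L_1$ coordinates have modulus at most $e^{CL_1}$. Therefore
$$\Psi(\theta)=-\int\Phi(\theta,x)\,p_\theta(x)\,dx$$
is holomorphic on $\mathcal U$ and bounded there by $\exp(C\log^2n)$. It is within $n^{-11}$ of $h_S$ on $\mathcal N$. Now put $\Pi_S(\theta)=\mathcal S_L[t\mapsto\Psi(t\theta)]$. This is a polynomial of degree at most $L$ on $\Theta_K$, and (8) gives the claimed accuracy. ∎

### A.5 Proof of Theorem 3.1

**Upper bound.** Write $\Pi=\Pi_S$, $\bar\theta=E\hat\theta$ and $\xi_l=\hat\theta_l-\bar\theta$. On $\mathcal N$,
$$\partial_\tau h_S=-\mathrm{Cov}_\theta(H_\tau,\log p_{\theta,S}).\tag{9}$$
The partial derivatives of $\log p_{\theta,S}$ in $x$ are bounded, so its variance is at most $Cd$ by (2). Likewise $\mathrm{Var}H_\tau\le Cd\|\tau\|^2$. Since $E\hat h_S=\Pi(\bar\theta)$, Lemmas 4.1 and 4.3 show that the bias is $O(n^{-9})$.

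We next bound the derivatives of $\Pi$. On $\mathcal N$ we have $Ex=0$, by evenness. For $\tau\in\Theta_K$ with matrix part $T$, two applications of (2) give
$$\mathrm{Var}H_\tau\le CE|Tx|^2+K^C|\tau|^2\le K^C|\tau|^2.$$
By (9), $|\nabla h_S|\le K^C\sqrt d$ on $\mathcal N\cap\Theta_K$.

Bernstein's inequality states that a polynomial $f$ of degree at most $L$ satisfies $|f'(0)|\le(L/s_0)\sup_{|s|\le s_0}|f(s)|$. Let $\mathfrak B\subset\Theta_K$ be the $\|\cdot\|$-ball of radius $r/16$ around $\bar\theta$. For $\theta\in\mathfrak B$ and $|\tau|=1$, the segment $\theta+s\tau$ with $|s|\le s_0=(K^C\sqrt d)^{-1}$ stays in $\mathcal N$. Apply Bernstein's inequality to $\Pi(\theta+s\tau)-\Pi(\theta)$ and use Lemma 4.3. This gives $|\nabla\Pi|\le K^C\sqrt d$ on $\mathfrak B$.

Apply the inequality $k-1$ more times, shrinking the radius by $r/(16L)$ each time. For $k\le L$ we obtain
$$\big|D^{k-1}\nabla\Pi(\bar\theta)[\tau_1,\dots,\tau_{k-1}]\big|\le K^C\sqrt d\,(16L^2/r)^{k-1}\prod_l\|\tau_l\|.\tag{10}$$

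Now partition the coordinates of $\Theta_K$ into at most $d+K$ classes. The pairs $\{i,j\}$ split into at most $d$ matchings, and each $a$ gives one class $\{c_{ia}\}_i$. A vector of signs supported on one class has $\|\tau\|\le K^C$. Insert independent random sign vectors in (10), square, average, and sum over the choices of classes. This bounds the sum of squares of the entries of the derivative tensor:
$$\|D^k\Pi(\bar\theta)\|_{HS}^2\le(K^Cd)^k.\tag{11}$$

Expression (4) is the unique symmetric multi-affine function of $L$ arguments whose diagonal is $\Pi$. Expanding around $\bar\theta$ therefore gives
$$\hat h_S-\Pi(\bar\theta)=\sum_{k=1}^L\frac1{k!}\binom Lk^{-1}\sum_{l_1<\dots<l_k}D^k\Pi(\bar\theta)[\xi_{l_1},\dots,\xi_{l_k}].$$
The terms are orthogonal. By Lemma 4.1, each multilinear form has second moment at most $(K^C/n)^k\|D^k\Pi(\bar\theta)\|^2_{HS}$. By (11), $\mathrm{Var}\,\hat h_S\le\sum_{k\ge1}(K^Cd/n)^k$. This proves (i).

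**Lower bound.** The potentials cancel in the symmetrized divergence between two copulas:
$$KL(P_J\|P_{J'})+KL(P_{J'}\|P_J)=\sum_{i<j}(J_{ij}-J'_{ij})(E_J-E_{J'})[x_ix_j].\tag{12}$$
For bivariate copulas with multipliers $t$ and $t'$, (12) and Pinsker's inequality bound this divergence by $C(t-t')^2$. The mutual information is zero at $t=0$ and positive at $t=\lambda$. Divide $[0,\lambda]$ into $M$ equal intervals. The endpoints of one of them have mutual informations differing by at least $c/M$.

Take $\lfloor d/2\rfloor$ independent pairs, each split between $A$ and $B$, and take $M=\lceil C\sqrt{nd}\rceil$. The two laws of the sample are then within total variation $1/10$, while the values of $I(A;B)$ differ by $c\sqrt{d/n}$. This proves (ii). ∎

### A.6 Proof of Theorem 3.2

Fix $\gamma>2\varepsilon$ and take $n=\lfloor d^{2-\zeta}\rfloor$. Put $s=\lceil d^{\zeta/4}\rceil$, and let $D=2^k$ be the largest power of two with $10Ds\le d$. Set
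$$q=D^2,\qquad\delta=s^{-1/4},\qquad\kappa=\log^2d.$$
Then $n/q\le Cs^{-2}$, and $ds/q$ tends to zero polynomially in $d$. Fix an integer $\ell$, independent of $d$, with $\delta^\ell\le d^{-3}$. A quantity is *negligible* if it is $O(d^{-j})$ for every $j$. Coordinates not used below are independent and uniform, and we ignore them.

#### Step 1: Two priors

**Lemma A.1.** *There are finitely supported laws $\pi_0,\pi_1$ on $\mathbb R$, with mean zero, such that the following holds. If $w\sim\pi_\iota$ and $v=e^{w-\gamma\iota}$, then $E[w^av^b]$ does not depend on $\iota\in\{0,1\}$, for all $0\le a,b\le\ell$.*

*Proof.* For $0\le j,y\le\ell$, place mass $u_{jy}e^{-Mj^2/2}$ at $Mj+y$. The integral of $(w-Mb)^ae^{bw}$ equals $e^{Mb^2/2}(\mathcal A_Mu)_{ab}$, where
$$(\mathcal A_Mu)_{ab}=\sum_{j,y}u_{jy}\,e^{-M(j-b)^2/2}\,(M(j-b)+y)^ae^{by}.$$
As $M\to\infty$, this tends to $\sum_yu_{by}y^ae^{by}$. The limiting map is block diagonal with invertible Vandermonde blocks.

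Take $u^0\equiv1$ and solve $(\mathcal A_Mu^1)_{ab}=e^{b\gamma}(\mathcal A_Mu^0)_{ab}$. Then $u^1_{jy}\to e^{j\gamma}$, so $u^1$ is positive for large $M$. The two measures satisfy the required identities. In particular they have the same mass and mean. Normalizing and centering both preserves the identities. ∎

Write $\bar v=Ev$, which is the same under both priors.

#### Step 2: A code made of blocks

Let $\beta\in(1,\lambda)$ be close to $1$, as required in Lemma A.2 below. The function $z\mapsto\int t\tanh(zt)\,dt$ is bounded and strictly concave on $[0,\infty)$, with slope $1$ at zero. Hence
$$z/\beta=\int t\tanh(zt)\,dt\tag{13}$$
has a unique positive root $z_*$, and this root is simple. Put $m_*=z_*/\beta$.

A *block* is a set of $s$ coordinates, and $\bar x$ denotes a block mean. The sets $A$ and $B$ are two sides with the same layout, and primes refer to $B$. Each side has one *code block* for every $a\in\mathbb F_2^k$. For each $a$ with at least two ones, choose two of their positions $i,j$ and form the *face* $(a,a+e_i,a+e_j,a+e_i+e_j)$. Each face receives four *auxiliary blocks* of its own.

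With the $4\times4$ matrix $\mathsf M=\mathbf 1\mathbf 1^T-2\,\mathrm{Id}$, define
$$H_0(x)=\frac\beta s\sum_{\text{blocks}}\ \sum_{i<j\text{ in block}}x_ix_j+\kappa\Big(\bar x_0\bar x_0'+\sum_{\text{faces}}\bar x_{\rm aux}^T\,\mathsf M\,\bar x_{\rm face}\Big).$$
Each block interacts with $O(k^2)$ others, so $H_0$ has width at most $\beta+o(1)$.

Up to sign, the rows of $\mathsf M$ are exactly the sign vectors with product $-1$. So if $t\in\{\pm1\}^4$ has product $1$, then $\mathsf M\,\mathrm{diag}(t)\mathsf M^{-1}$ is a signed permutation. Given one sign for each code block, define a *move* as follows. Multiply each code block by its sign. On each face whose signs have product $1$, apply this signed permutation to the auxiliary blocks. A move preserves the energy of every such face.

The signs $(-1)^{\alpha\cdot a}$ on $A$ and $(-1)^{\alpha'\cdot a}$ on $B$ have product $1$ on all faces. Their moves define an action of $\mathbb G=\mathbb F_2^k\times\mathbb F_2^k$ that preserves $H_0$. This group permutes the four auxiliary blocks of a face transitively. Apart from signs, the permutation depends only on the two bits $\alpha_i,\alpha_j$ (or $\alpha_i',\alpha_j'$) associated with the face.

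For $f=(\alpha,\alpha')\in\mathbb G$, define
$$T_f(x)=\frac1{q\,m_*^2}\sum_{a,b}(-1)^{\alpha\cdot a+\alpha'\cdot b}\,\bar x_a\bar x_b',\qquad V_w=\sum_{f\in\mathbb G}w_fT_f.$$
Then $T_f(gx)=T_{f+g}(x)$ and $T(-x)=T(x)$. By Parseval, $\sum_fT_f^2\le C$. By Fourier inversion, $|\sum_f\chi(f)T_f|\le C$ for every character $\chi$ of $\mathbb G$.

Under hypothesis $\iota$, draw the $w_f$ independently from $\pi_\iota$. Let $P_w$ be the maximum-entropy copula with quadratic form $H_0+V_w$. By Hoeffding's inequality, with probability $1-o(1)$ every product $\bar x_a\bar x_b'$ has coefficient $O(D^{-1}\log d)$ in $V_w$. In that case $V_w$ has width $O(s^{-1}\log d)$, and $P_w\in\mathcal M_d(\lambda)$.

#### Step 3: A symmetric reference copula

Put $Z(x)=\prod_fE_{\pi_0}e^{wT_f(x)}$. Jensen's inequality and Hoeffding's lemma give $1\le Z\le C$. Also $|\partial_i\log Z|\le C|T|\,|\partial_iT|\le C/s$. Let $R$ be the copula of the form $Z\exp(H_0+\sum_i\psi_i)$.

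By uniqueness, $R$ is invariant under $\mathbb G$, under $x\mapsto-x$, and under permutations within blocks. So the $\psi_i$ are even. Up to constants, they agree within each block and across the four auxiliary blocks of each face. The argument of Appendix A.1 shows that they are concave and uniformly Lipschitz, because $Ze^{H_0}$ is a positive mixture of exponentials in each coordinate.

Let $\mathcal E$ be the set where both of the following hold:

- every block satisfies $\big||\bar x|-m_*\big|\le C\delta$;
- the signs of the block means form one of the $2q$ patterns obtained from the all-plus pattern by $\mathbb G$ and global negation.

**Lemma A.2.** *If $\beta$ is close enough to $1$, then $R(\mathcal E^c)$ is negligible. If $f$ is even and $\mathbb G$-invariant, with partial derivatives bounded by a constant, then $\mathrm{Var}_Rf\le Cds$.*

*Proof. Magnitudes.* Fix a block, and normalize its potential by $\int e^\psi=1$. Put
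$$\Lambda(z)=\log\int e^{\psi(t)+zt}dt,\qquad F(z)=\Lambda(z)-z^2/(2\beta).$$
Given the other blocks, the law of this block is within a factor $e^{O(\kappa k^2)}$ of the law proportional to $\exp(\beta s\bar x^2/2+\sum_i\psi(x_i))$. Under the latter law, $\beta\bar x$ plus an independent $N(0,\beta/s)$ variable has density proportional to $e^{sF}$.

The interactions contribute $\beta\bar x+O(\kappa k^2/s)$ to the logarithmic derivative of $R$ in one coordinate of the block. Uniformity of that coordinate therefore gives
$$e^{-\psi(t)}=(1+O(\delta))\,E_R\,e^{\beta\bar xt-\Lambda(\beta\bar x)}.\tag{14}$$

Along any sequence of dimensions and blocks, pass to a subsequence on which $\psi$ converges uniformly and the law of $\beta\bar x$ converges to some $\nu$. By Laplace's principle, $\nu$ is a symmetric law on the maximizers of the limiting $F$. In the limit, $e^{-\psi(t)}=\int e^{zt-\Lambda(z)}\nu(dz)$.

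Since $\psi$ is even and concave, $\Lambda\le\Lambda_0$. By (5), $\Lambda_0(z)/z^2$ decreases strictly from $1/2$ to $0$. So the maximizers lie in an interval $[-z_\beta,z_\beta]$ with $z_\beta\to0$ as $\beta\downarrow1$, and hence $|\psi'|\le z_\beta$. Now $\Lambda_0^{(4)}(0)=-6/5$. We may thus fix $\beta$ so that every such limit has $\Lambda^{(4)}<0$ on $[0,2z_\beta]$. Then $F'$ vanishes at zero and is strictly concave on that interval.

If $F$ had no positive maximizer, then $\nu=\delta_0$ and $\psi=0$. This would give $F''(0)=1-1/\beta>0$, a contradiction. By strict concavity of $F'$, the maximizers are therefore two nondegenerate points $\pm z_0$. Then $e^{-\psi(t)}\propto\cosh(z_0t)$, and the equation $F'(z_0)=0$ becomes (13). So $z_0=z_*$.

Derivatives of $F$ converge along with $\psi$. It follows that, for large $d$ and uniformly over blocks, $F$ has maximizers $\pm z_1$ with $z_1=z_*+o(1)$, and
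$$F(z)\le F(z_1)-c(|z|-z_1)^2.$$
Hence $\beta|\bar x|=z_1+O(\delta)$ outside an event of probability $e^{-c\sqrt s+O(\kappa k^2)}$. By (14), $e^{-\psi(t)}$ is proportional to $(1+O(\delta))\cosh(z_1t)$. So $z_1$ solves (13) up to $O(\delta)$. Since the root is simple, $z_1=z_*+O(\delta)$.

*Signs.* Work on the event that all magnitudes are $m_*+O(\delta)$. Let $\sigma$ and $\tau$ be the code and auxiliary signs of a face. We have $\tau^T\mathsf M\sigma=8$ if $\sigma$ has product $1$ and $\tau=\mathsf M\sigma/2$. Otherwise $\tau^T\mathsf M\sigma\le4$.

The face constraints are triangular in Hamming weight. So there are signs, equal to $1$ at $a=0$, whose product is $-1$ on this face and $1$ on all others. If $\sigma$ has product $-1$, apply their move. Then negate auxiliary blocks of this face as needed to reach the value $8$.

For each suboptimal pair $(\sigma,\tau)$, this map is injective and preserves volume, the potentials and all other terms of $H_0$. It changes $Z$ by a bounded factor and increases $H_0$ by at least $c\kappa$. A suboptimal face thus has probability at most $Ce^{-c\kappa}$. Negating a whole side treats the term $\bar x_0\bar x_0'$ in the same way. When all these terms are optimal, triangularity forces one of the stated patterns.

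*Variance.* Conditioning on $\mathcal E$ and on a sign pattern restricts $R$ to a product set over blocks. On this set, each interaction between blocks is a sum of one-block terms plus $O(\kappa\delta^2)$. Remove the factor $Z$, which changes variances by a bounded factor. The Dobrushin matrix on blocks, for the discrete metric, then has row sums $O(\kappa k^2\delta^2)=o(1)$. Wu's inequality, quoted in Appendix A.1, bounds the conditional variance by $CDs^2\le Cds$. The conditional law of $f$ is the same for all patterns, and $\mathcal E^c$ contributes negligibly. ∎

Each $x\in\mathcal E$ has a *phase* $g(x)\in\mathbb G$, determined by its sign pattern. By Parseval,
$$T(x)=e_{g(x)}+\Delta(x),\qquad|\Delta(x)|\le C\delta.$$
By invariance, the phase is uniform given $\mathcal E$, and $\int_{\mathcal E}\Delta_f^2\,dR\le C/q$ for each $f$.

#### Step 4: Removing the marginal constraints

Put $\rho_w=e^{V_w-\gamma\iota}/Z$ and $v_f=e^{w_f-\gamma\iota}$. By Hoeffding's lemma, $\sup_xE_w\rho_w(x)^j\le C_j$ for every real $j$. On $\mathcal E$,
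$$\rho_w(x)=v_{g(x)}\,e^{w\cdot\Delta(x)}/Z(x).\tag{15}$$
Here $w\cdot\Delta(x)$ is sub-Gaussian with variance proxy $O(\delta^2)$, and $Z(x)=\bar v+O(\delta)$.

Under hypothesis $0$, $E_w\rho_w(x)=1$. Expanding each factor of (15) to order $\ell$ and using Lemma A.1 shows that $E_w\rho_w(x)=1+O(\delta^{\ell+1})$ on $\mathcal E$ under hypothesis $1$.

**Lemma A.3.** *There are copulas $Q_w\le CR$ that agree with $R$ on all $\mathbb G$-invariant functions and satisfy*
$$E_w\big[KL(Q_w\|P_w)+KL(P_w\|\rho_wR)\big]\le k^C/q.\tag{16}$$

*Proof.* Let $\mathcal X$ be the set of $O(k^2)$ characters of $\mathbb G$ that depend on at most two bits, including the trivial character. Put
$$Y_\chi(x)=\frac1q\sum_g\chi(g)\big(\rho_w(gx)-1\big),\qquad Y^*=\sum_{\chi\in\mathcal X}|Y_\chi|.$$
Note that $Y_\chi(gx)=\chi(g)Y_\chi(x)$. Resampling $w_f$ changes $Y_\chi(x)$ by at most
$$\frac Cq\Big|\sum_g\chi(g)\rho_w(gx)T_{f+g}(x)\Big|+\frac Cq\sum_g\rho_w(gx)T_{f+g}(x)^2.$$
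Convolution with $(T_f)_f$ and with $(T_f^2)_f$ has bounded norm on $\ell^2(\mathbb G)$, by Step 2. The Efron–Stein inequality therefore gives
$$\mathrm{Var}_wY_\chi(x)\le Cq^{-2}\sum_gE_w\rho_w(gx)^2\le C/q.$$
On $\mathcal E$ the mean of $Y_\chi(x)$ is $O(\delta^{\ell+1})$, so $E_wY^*(x)^2\le k^C/q$ there.

Call an orbit in $\mathcal E$ *regular* if $1/C_2\le\rho_w\le C_2$ throughout it. For a large constant $C_2$, (15) shows that each orbit is regular except with negligible probability. Define
$$\frac{Q_w}R=\begin{cases}\rho_w-\sum_{\chi\in\mathcal X}Y_\chi&\text{on regular orbits with }Y^*\le1/(2C_2),\\1&\text{elsewhere.}\end{cases}$$
This function is positive, bounded and even. Along every orbit, $Q_w/R-1$ is orthogonal to $\mathcal X$. Hence $Q_w$ and $R$ agree on invariant functions.

They also agree on even functions of one coordinate, since along an orbit such a function depends on at most two bits. Both give mean zero to odd functions. So $Q_w$ is a copula.

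Finally, $KL(Q_w\|\rho_wR)\le\int(Q_w/R-\rho_w)^2\rho_w^{-1}\,dR$. On every regular orbit the integrand is at most $C(Y^*)^2$. The rest has negligible expectation, by Cauchy–Schwarz and the moment bounds on $\rho_w$. Since $P_w$ is the copula that Theorem 2.1 associates with $\rho_wR$, identity (1) gives (16). ∎

#### Step 5: The hypotheses are indistinguishable

A Poisson process of intensity $2nP_w$ supplies $n$ observations with probability $1-o(1)$. Its divergence from the process of intensity $2n\rho_wR$ is $2n\,KL(P_w\|\rho_wR)$, whose expectation tends to zero by (16). The expected number of points of the latter process outside $\mathcal E$ is negligible. It thus suffices to compare the two prior mixtures of Poisson processes with intensity
$$2n\,v_{g(x)}\,e^{w\cdot\Delta(x)}\,Z(x)^{-1}\,\mathbf 1_{\mathcal E}\,R.\tag{17}$$

Treat the pairs $(w_f,v_f)$ as the parameters of (17), and change their law from hypothesis $0$ to hypothesis $1$ one pair at a time. Fix $f$ and condition on the other pairs. Let $\mu$ be the intensity at $(w_f,v_f)=(0,1)$. In general the intensity is $(1+a)\mu$, where
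$$a=\big(1+(v_f-1)\mathbf 1_{g(x)=f}\big)e^{w_f\Delta_f}-1.$$
For complex $|w_f|,|v_f|\le1/\delta$,
$$\int|a|^2d\mu\le W_f:=C\delta^{-2}\int\big(\mathbf 1_{g(x)=f}+\Delta_f^2\big)\,d\mu.$$
In every hybrid, the other coordinates of $w$ are independent, centered and bounded. Minkowski's inequality and Hoeffding's lemma give
$$\|W_f\|_{L^j}\le C_j\,n\delta^{-2}/q\le C_j/s\qquad(j\ge1).$$
So $W_f\le1$ except with negligible probability.

Suppose that $W_f\le1$. The likelihood ratio with respect to intensity $\mu$ is
$$\mathcal L=e^{-\int a\,d\mu}\prod_{\text{points }x}(1+a(x)).$$
It is entire in $(w_f,v_f)$. On the above bidisc, $E|\mathcal L|^2=\exp\int|a|^2d\mu\le e$. By Cauchy's formula, the coefficient of $w_f^iv_f^j$ in $\mathcal L$ has $L^2$ norm at most $\sqrt e\,\delta^{i+j}$.

By Lemma A.1, the terms with $i+j\le\ell$ have the same average under both priors. The priors have bounded support, so the other terms contribute $O(\delta^{\ell+1})$. Summing over the $q$ replacements bounds the total variation distance by $O(q\delta^{\ell+1})+o(1)=o(1)$.

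#### Step 6: The mutual informations differ

For finite measures $P,Q$, the quantity $\mathfrak h^2=\int(\sqrt P-\sqrt Q)^2$ is at most their divergence in either order. Moreover,
$$\Big|\int f\,d(P-Q)\Big|\le2\mathfrak h\Big(\int f^2dQ\Big)^{1/2}+\mathfrak h^2\sup|f|.\tag{18}$$

Let $S$ be $A$, $B$ or $A\cup B$. Below, $o_P$ refers to the prior on $w$. We have
$$-h_S(P_w)=KL(P_{w,S}\|R_S)+E_{P_w}\log R_S.$$
The function $f=\log R_S+h_S(R)$ is even and invariant, has bounded partial derivatives, and is $O(d)$. It has mean zero under $R$, and hence under $Q_w$. Lemma A.2, (16) and (18) give
$$E_w|E_{P_w}f|\le k^C\big(\sqrt{ds/q}+d/q\big)\to0.$$

Next put $\rho_S=E_R[\rho_w\mid x_S]$. Then
$$KL(P_{w,S}\|R_S)=KL(P_{w,S}\|\rho_SR_S)+1-\int\rho_w\,dR+E_{P_w}\log\rho_S.$$
By (16) and data processing, the divergence on the right is $o_P(1)$, and $\int\rho_w\,dR=1+o_P(1)$. Cauchy–Schwarz gives $|V_w|\le C\sqrt q$, so $|\log\rho_S|\le C\sqrt q$. Apply (18) to $P_w$, $\rho_wR$ and $\log\rho_S$, using the moment bounds on $\rho_w$. We obtain
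$$h_S(P_w)=h_S(R)-\int\rho_S\log\rho_S\,dR+o_P(1).\tag{19}$$

Consider $S=A$. Averaging $\rho_w$ over the subgroup that acts only on $B$ does not change $\rho_A$. By (15) and the law of large numbers over $D$ phases, this average tends to $1$ in probability, jointly in $w$ and $x\sim R$. The moment bounds upgrade this to convergence in $L^2$. So $\rho_A\to1$ in $L^2$, and the integral in (19) is $o_P(1)$. The same holds for $S=B$.

For $S=A\cup B$, (15) and the law of large numbers over all $q$ phases show that the integral converges in probability to
$$E\Big[\frac v{\bar v}\log\frac v{\bar v}\Big]=\frac{E[wv]}{\bar v}-\log\bar v-\gamma\iota.$$
By Lemma A.1, only the last term depends on $\iota$. Hence there are numbers $c_d,c_d'$, common to both hypotheses, such that
$$I(A;B)=c_d-\gamma\iota+o_P(1),\qquad h_{[d]}=c_d'+\gamma\iota+o_P(1).$$

Since $\gamma>2\varepsilon$, an estimate of either quantity to within $\varepsilon$ identifies $\iota$, outside an event of prior probability $o(1)$. By Step 5, every test has average error probability at least $\frac12-o(1)$. Both priors give mass $1-o(1)$ to $\mathcal M_d(\lambda)$, which proves the theorem. ∎

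### A.7 Proof of Proposition 3.1

(i) Take $J_{ij}=\pm\mu/d$ for a small constant $\mu<\min(\lambda,1/2)$. Uniformity of $x_i$ gives $\partial_i\log P_J=\sum_jJ_{ij}(x_j-E[x_j\mid x_i])$. For $k\ne i$, integration by parts then gives
$$E[x_ix_k]=\sum_jJ_{ij}\,E\big[\omega(x_i)\,\mathrm{Cov}(x_j,x_k\mid x_i)\big].$$
By (3), the covariances with $j\ne k$ are $O(\mu/d)$. The conditional variances lie between absolute positive constants. For small $\mu$, $E[x_ix_k]$ therefore has the sign of $J_{ik}$ and size of order $\mu/d$.

By the Varshamov–Gilbert lemma, there are $e^{cd^2}$ such matrices, any two of which differ in a constant fraction of their entries. For two of them, $J$ and $J'$, expression (12) is of order $\mu^2$. It equals the difference between the two means of $\frac12x^T(J-J')x$. By (2), this statistic has variance $O(\mu^2)$ under both laws. Cauchy–Schwarz shows that their Hellinger distance is at least $c\mu$. Fano's inequality gives $n\ge cd^2$.

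(ii) Discretize the entries of $J$ at mesh $c/d^2$, and the Lipschitz functions $\psi_i$ to uniform accuracy $c/d$. This gives a set $\mathcal F$ of densities with $\log|\mathcal F|\le Cd^2\log d$. Their logarithms have bounded partial derivatives, and they approximate every $\log P_J$ uniformly to within $\varepsilon/10$. Both properties pass to marginals.

Let $p$ be the true copula and let $\mathbb E_n$ denote the sample average. By Markov's inequality and a union bound, with probability at least $0.99$,
$$-\frac\varepsilon{10}\le\max_{f\in\mathcal F}\mathbb E_n\log\frac{f_S}{p_S}\le\frac{\log|\mathcal F|+5}n.$$
The average $\mathbb E_n\log p_S$ has mean $-h_S$ and standard deviation $O(d/\sqrt n)$.

Now replace $u$ by the normalized ranks. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.99$ this changes every $\mathbb E_n\log f_S$ by $O(d\sqrt{\log d/n})$. For $n\ge Cd^2\log d$, the rank version of $-\max_{f\in\mathcal F}\mathbb E_n\log f_S$ is therefore within $\varepsilon/3$ of $h_S$ with probability at least $0.9$. Applying this to $A$, $B$ and $A\cup B$ completes the proof. ∎
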